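# The Cost of Computing Limit Spectra of Sample Covariance Matrices on a Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limit spectral density of a sample covariance matrix with aspect ratio $\gamma$ is obtained from the population spectrum $H$ by solving the Silverstein equation. Dobriban's Spectrode carries the solution from each grid point to the next, whereas the fixed-point algorithm (FPA) restarts at every point. We ask how much such reuse can save, counting evaluations of the integral in the equation and of its derivative.

Suppose $H$ is known only to be supported in $[a,b]$, where $b/a>1+\sqrt\gamma$. Take a randomly shifted grid of $M\le\varepsilon^{-\theta}$ points, $\theta<1$, in an explicit range of the real line. We prove that the minimax cost of accuracy $\varepsilon$ has exact order $M\log(1/\varepsilon)/\log\log(1/\varepsilon)$. The lower bound covers all adaptive randomized algorithms, and it is attained by a method that treats each point separately.

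We also analyze FPA at height $\varepsilon^2$. For every $H$ on $[a,b]$ other than a point mass, it needs $O(\log^2(1/\varepsilon))$ iterations on average. For finite mixtures and $\gamma\neq1$ this order is exact, and we find the leading constant. For a point mass the order is $\varepsilon^{-2}\log(1/\varepsilon)$.

## 1 Introduction

When the dimension and the sample size grow with ratio $\gamma$, the eigenvalue distribution of a sample covariance matrix has a deterministic limit $F$ [2]. This limit depends on the population spectral distribution (PSD) $H$ through an implicit equation, so its density $f$ must usually be computed numerically.

Dobriban [1] proposed to differentiate the equation and integrate the resulting ODE along a grid. In his experiments this method, Spectrode, was up to a thousand times faster than FPA. He attributed the gain to the smoothness of the solution between grid points, and noted that the convergence rate of FPA was unknown.

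This raises two questions. How much can any algorithm gain by sharing information between grid points? And how slow is FPA?

### 1.1 Two examples

Write $L=\log(1/\varepsilon)$. The timing experiments in [1] use $\gamma=1/2$ and two spectra, which fall on opposite sides of a dichotomy.

For $H=\delta_1$, the number of FPA iterations, integrated over the support, is asymptotic to $(\pi/2)\varepsilon^{-2}L$. For $H=(\delta_1+\delta_8)/2$, it is asymptotic to $\kappa L^2$. Formula (3) below gives $\kappa\approx2\times10^3$, almost all of it from the top edge. So in the first example the cost is a power of $1/\varepsilon$, while in the second it is polylogarithmic with a large constant.

### 1.2 Highlights

1. **A lower bound for all algorithms.** In the setting of Theorem 1, sharing information across a randomly shifted grid saves at most a constant factor in the worst case. This includes the grid size $M\approx\varepsilon^{-1/2}$ used by Spectrode.
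2. **An optimal method.** A Newton continuation with long steps attains the bound, including the factor $1/\log L$.
3. **The rate of FPA.** If $H$ is not a point mass, a method that spends at least one evaluation per point of a shifted grid beats FPA by a factor of at most $O(L^2)$.

### 1.3 Main results

#### 1.3.1 Background

Throughout, $\gamma>0$ and $H$ is a probability measure on $[a,b]\subset(0,\infty)$. We call $H$ *atomic* if it has finite support. Let $v(z)$ be the companion Stieltjes transform of $F$, and put $\omega=-1/v$. The Silverstein equation [3] says that for $z\in\mathbb C^+$, $\omega(z)$ is the unique solution $w\in\mathbb C^+$ of

$$z=\Phi(w):=w+\gamma\int\frac{tw}{w-t}\,dH(t)=w+c_H+\int\frac{d\nu(t)}{w-t}.\tag{1}$$

Here $c_H=\gamma\int t\,dH$ and $d\nu=\gamma t^2\,dH$. The function $\omega$ extends continuously to $\mathbb R$, and

$$f(x)=\frac1{\pi\gamma}\operatorname{Im}\frac{-1}{\omega(x)},\qquad x>0.\tag{2}$$

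#### 1.3.2 Input and output

An algorithm knows $\gamma,a,b,\varepsilon$ and the grid. It learns about $H$ through *evaluations*. It chooses $w$ with $\operatorname{Im}w\ge0$ and receives $\Phi(w)$ and $\Phi'(w)$ exactly, or an error message if $w\in\operatorname{supp}H$. One evaluation supplies a step of FPA, the right side of the Spectrode ODE, or a probe in Spectrode's search for the edges. The choices may be adaptive and randomized, and all other computation is free.

The *grid* of size $M$ and offset $\xi\in[0,1]$ in a compact interval $I$ of positive length is
$$x_i=\min I+(i-1+\xi)|I|/M,\qquad 1\le i\le M.$$
It is *randomly shifted* if $\xi$ is uniform. In that case probabilities and expectations include $\xi$.

#### 1.3.3 Statements

**Theorem 1 (Optimal cost on a grid).** Fix $\gamma,a,b,I$ and $\theta\in[0,1)$. There are $c,C>0$ such that the following hold for all small $\varepsilon$.

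(a) Suppose that $b>a(1+\sqrt\gamma)$, that $1\le M\le\varepsilon^{-\theta}$, and that
$$I\subset\Big(a(1+\sqrt\gamma)^2,\ b+\frac{\gamma ab}{b-a}\Big).$$
Let the offset be fixed or uniform. Consider an algorithm that, for every atomic $H$ on $[a,b]$, with probability at least $2/3$, finds $f(x_i)$ to within $\varepsilon$ at half or more of the grid points. Then for some such $H$ it makes at least $cML/\log L$ evaluations in expectation.

(b) Suppose $I\subset(0,\infty)$. There is a deterministic algorithm that finds $f(x)$ to within $\varepsilon$ for every $H$ on $[a,b]$ and every $x\in I$, using at most $CL$ evaluations. Run separately at each point of a randomly shifted grid, it makes at most $CML/\log L$ evaluations in expectation.

The condition on $b/a$ is the threshold for outliers in the spiked model [5]. For a grid on a longer interval, part (a) applies to its points in a compact subinterval of the stated range.

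The bound in (a) is a worst-case bound, and the hard spectrum depends on $\varepsilon$. The two bounds match for shifted grids. For a fixed offset they differ by a factor $\log L$, and we do not close that gap.

FPA starts at $w_0=z$ and iterates
$$w_{k+1}=T_z(w_k),\qquad T_z(w)=z-c_H-\int\frac{d\nu(t)}{w-t}.$$
As in [1], take $z=x+i\varepsilon^2$. Let $N_{\rm fp}(x,\varepsilon)$ be the least $n$ such that $|-1/w_k-v(z)|\le\varepsilon$ for all $k\ge n$. This counts the iterations needed for true accuracy and involves no stopping test.

**Theorem 2 (Cost of FPA).** Let $I\subset\mathbb R$ be a compact interval, and let $\varepsilon\to0$.

(a) If $H$ is not a point mass, then $\int_IN_{\rm fp}\,dx\le CL^2/\operatorname{Var}(H)$, where $C=C(\gamma,a,b,I)$. For the damped iteration $w\mapsto(w+T_z(w))/2$, the bound $CL^2$ holds for every $H$.

(b) Let $\gamma\ne1$, let $H$ be atomic with at least two atoms, and let $I$ contain the support of $f$. Then $\int_IN_{\rm fp}\,dx\sim\kappa L^2$, where

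$$\kappa=\frac49\sum_e\frac{|\mu_3(e)|}{\mu_4(e)-\mu_3(e)^2}>0,\qquad \mu_j(e)=\int\frac{d\nu(t)}{(t-\omega(e))^j}.\tag{3}$$

The sum is over the endpoints $e$ of the support intervals of $f$.

(c) If $H=\delta_1$ and $I$ contains the support of $f$, then $\int_IN_{\rm fp}\,dx\sim\pi\gamma\,\varepsilon^{-2}L$.

We prove Theorem 1 in Section 2 and Theorem 2 in Section 3. Section 4 discusses related work.

## 2 Optimal Cost on a Grid

### 2.1 Background

Constants $c,C$ may change from line to line and depend on $\gamma,a,b,I,\theta$. We always take $\varepsilon$ small.

Write $\Phi[w,w']=1-\int d\nu/((w-t)(w'-t))$ for the divided difference of $\Phi$. Taking imaginary parts in (1) gives
$$\frac{\operatorname{Im}\Phi(w)}{\operatorname{Im}w}=1-\int\frac{d\nu}{|w-t|^2}.$$
Combining this with the identity $2\operatorname{Re}(AB)=|A|^2+|B|^2-|A-\bar B|^2$, we get, for $w,w'\in\mathbb C^+$,

$$2\operatorname{Re}\Phi[w,w']=\frac{\operatorname{Im}\Phi(w)}{\operatorname{Im}w}+\frac{\operatorname{Im}\Phi(w')}{\operatorname{Im}w'}+\int\frac{|w-\bar w'|^2\,d\nu}{|w-t|^2|w'-t|^2}.\tag{4}$$

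For $z=x+i\eta\in\mathbb C^+$, write $\omega(z)=u+iy$ and $\lambda=T_z'(\omega)=\int d\nu/(\omega-t)^2$. Then

$$|\lambda|\le\int\frac{d\nu}{|\omega-t|^2}=1-\frac\eta y,\qquad\omega'=\frac1{1-\lambda},\qquad\operatorname{Re}\omega'>\frac12.\tag{5}$$

Cauchy–Schwarz in (1) gives $|\omega-z|\le C$ and $|z|\le(1+\sqrt\gamma)|\omega|$. For $\eta\le1$, (4) and Cauchy–Schwarz give

$$\operatorname{Re}(1-\lambda)\ge\frac\eta y+\frac{2y^2(1-\eta/y)^2}{\nu(\mathbb R)}\ge c\Big(\frac\eta y+y^2\Big)\ge c\eta^{2/3}.\tag{6}$$

Thus $|\omega'|\le C\eta^{-2/3}$, so $\omega$ is $1/3$-Hölder up to the real axis, uniformly in $H$. On the axis, $\int d\nu/|\omega-t|^2\le1$, with equality when $y>0$. Also $\operatorname{Re}\omega(x')-\operatorname{Re}\omega(x)\ge(x'-x)/2$ for $x'>x$. Estimates of this kind go back to [3, 4].

### 2.2 Our approach

For the lower bound, we place light atoms with Gaussian weights on lattices at every dyadic scale. Near a point that few evaluations have approached, we can alter the weights without changing any answer. As a result, one evaluation gains only $O(\log L)$ digits about the points $\omega(x_i)$ on average, summed over the whole grid. Each point needs a constant multiple of $L$ digits.

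For the upper bound, we use the fact that $\arg\omega'$ is bounded. This forces $\omega$ to be nearly affine at most scales above a typical $x$. At such scales one Newton step gains a constant multiple of $\log L$ digits.

### 2.3 The lower bound

Theorem 1(a) is proved at the end of this subsection, from Lemmas 2.1–2.5.

#### 2.3.1 A random spectrum

Let $\Phi_0(w)=w+\gamma aw/(w-a)$ be the function (1) for $H=\delta_a$. It has positive derivative on $(a(1+\sqrt\gamma),b)$, and maps this interval onto the range in Theorem 1(a).

Choose a compact interval $W\subset(a(1+\sqrt\gamma),b)$ and $\tau_1\in(1,2]$ such that $\tau_1W\subset[a,b]$ and
$$I':=\bigcup_{1\le\tau\le\tau_1}I/\tau\subset\Phi_0(\operatorname{int}W).$$

We construct a random $H$ on $\{a\}\cup W$. The algorithm is run on its dilation by an independent uniform $\tau\in[1,\tau_1]$, and is told $\tau$. Dilation replaces $\Phi(w)$ by $\tau\Phi(w/\tau)$ and $f(x)$ by $f(x/\tau)/\tau$. So the algorithm must find the density for $H$ to within $2\varepsilon$ at the points $x_i/\tau$.

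We rename these points $x_i$. They lie in $I'$, are $c/M$ apart, and are independent of $H$. Each has a bounded probability density.

Let $s_0$ be the largest power of two not exceeding $\varepsilon^{(1+\theta)/2}$. A *scale* is a power of two in $[s_0,1]$, so there are $O(L)$ scales. Take independent standard normal variables $g_{s,t}$ and define

$$\nu|_W=\sum_{t\in s_0\mathbb Z\cap W}s_0^2\,\delta_t+\sum_{s\text{ scale}}\ \sum_{t\in s\mathbb Z\cap W}\frac{s^2}{L^4}\Big(1+\frac{g_{s,t}}L\Big)\delta_t.\tag{7}$$

This determines $H$ on $W$. The remaining mass of $H$ goes to $a$.

Let $\Omega$ be the event that all $|g_{s,t}|\le L$. Then $\mathbb P(\Omega^c)\le C\varepsilon^{-1}e^{-L^2/2}\le\varepsilon^2$. On $\Omega$, $H$ is an atomic probability measure with $H(W)=O(L^{-4})$, and its support is not random. Off $\Omega$ we answer evaluations by the same formulas, with error messages at the same points. Thus every numerical answer is an affine function of $g$.

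**Lemma 2.1 (Location of the solution).** There are a compact interval $W'\subset\operatorname{int}W$ and $C_0\ge1$ such that the following hold on $\Omega$. For all $x\in I'$, we have $\operatorname{Re}\omega(x)\in W'$ and $\operatorname{Im}\omega(x)\ge s_0/2$. Moreover, $\operatorname{Im}\omega(x)\le C_0s_0$ outside a subset of $I'$ of measure $O(L^{-1/4})$.

*Proof.* As $\varepsilon\to0$, $H\to\delta_a$ uniformly on $\Omega$. Uniqueness in (1) gives locally uniform convergence of $\omega$ in $\mathbb C^+$, and the Hölder bound extends this to $I'$. The limit on $I'$ is $(\Phi_0|_W)^{-1}$, which gives $W'$.

Write $\omega(x)=u+iy$. An atom of $\nu$ of mass at least $s_0^2$ lies within $s_0/2$ of $u$. Hence $s_0^2\le s_0^2/4+y^2$. So $y\ge s_0/2$, and $\int d\nu/|\omega-t|^2=1$.

The atom at $a$ contributes at most $\gamma a^2/(u-a)^2\le1-2c_0$ to this integral, for a constant $c_0>0$. Suppose $\operatorname{dist}(u,s\mathbb Z)\ge sL^{-5/4}$ for every scale $s$. Then each scale in the second sum of (7) contributes $O(L^{-3/2})$, so together they contribute less than $c_0$. The first sum therefore contributes at least $c_0$, and
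$$c_0\le\pi s_0/y+s_0^2/y^2\le(\pi+2)s_0/y.$$
The excluded values of $u$ have measure $O(L^{-1/4})$, and $x$ is a 2-Lipschitz function of $u$. ∎

Put $\omega_i=\omega(x_i)$, and call $i$ *low* if $\operatorname{Im}\omega_i\le C_0s_0$. Each $i$ is low with probability $1-o(1)$.

#### 2.3.2 What the evaluations leave undetermined

Fix the grid and a deterministic algorithm making $N\le ML$ evaluations, at points $w_1,\dots,w_N$. We need perturbations that vanish at all these points but are nevertheless well localized.

**Lemma 2.2 (A localized stencil).** There are real numbers $(c_j)_{j\in\mathbb Z}$, zero for $|j|>CL(N+1)$, such that:

1. $\sum_jc_jQ(j)=0$ for every polynomial $Q$ of degree at most $4N+3$.
2. $|c_j|\le2e^{-|j|/(8L)}$.
3. $\big|\sum_jc_j/(\zeta-j)\big|\ge c$ whenever $|\operatorname{Re}\zeta|\le1/2$ and $0<\operatorname{Im}\zeta\le C_0$.

*Proof.* Let $D=2N+2\le e^L$ and $m=\lceil3L\rceil$. Define the $c_j$ by
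$$S(\varphi)=\big(1-\cos^{2m}(\varphi/2)\big)^D=\sum_jc_je^{-ij\varphi}.$$
This is a real, even trigonometric polynomial of degree $mD$. Its zero of order $2D$ at the origin gives claim 1.

Let $|\operatorname{Im}\varphi|\le1/(2m)$ and $A=\cos^{2m}(\varphi/2)$. If $\pi/2\le|\operatorname{Re}\varphi|\le\pi$, then $|A|\le e^{-m/2}\le1/(2D)$, so $|S|\le2$. If $|\operatorname{Re}\varphi|\le\pi/2$, then $|\arg A|\le1/2$ and $|A|\le e^{1/16}<2\cos(1/2)$, so $|1-A|\le1$. Thus $|S|\le2$ on the whole strip, and shifting the contour gives claim 2.

Termwise integration and the symmetry of $S$ about $\pi$ give
$$\sum_j\frac{c_j}{\zeta-j}=\frac1{2\sin\pi\zeta}\int_0^{2\pi}S(\varphi)\cos\big(\zeta(\varphi-\pi)\big)\,d\varphi.$$
For $|\operatorname{Re}\zeta|\le1/2$, the integrand has nonnegative real part. On $[\pi/2,3\pi/2]$ this real part is at least $1/(2\sqrt2)$, because $S\ge1/2$ there. Since $|\sin\pi\zeta|\le C$, claim 3 follows. ∎

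Let $\mathcal T_n$ be the transcript of the first $n$ evaluations. Each evaluation reveals affine functionals of $g$, chosen from the earlier answers. By induction on $n$, conditionally on $\mathcal T_n$, the vector $g$ is Gaussian on the affine subspace consistent with the answers, with identity covariance along that subspace.

We measure how closely the evaluations crowd a point by
$$U_n(w)=U_0+\sum_{k\le n}\frac1{|w-w_k|},\qquad U_0=ML^2.$$
Since $|\nabla U_n|\le U_n^2$, the function $1/U_n$ is 1-Lipschitz.

**Lemma 2.3 (Remaining variance).** Let a point $w$ and a scale $s$ be determined by $\mathcal T_n$, with
$$\operatorname{dist}(\operatorname{Re}w,W')\le1/L,\qquad0<\operatorname{Im}w\le C_0s,\qquad sU_n(w)\le L^{-2}.$$
Given $\mathcal T_n$, the value $\Phi(w)$ is Gaussian in $\mathbb C=\mathbb R^2$. Its standard deviation is at least $L^{-7}s$ in some direction, and at least $L^{-7}\operatorname{Im}w$ in every direction.

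*Proof.* Let $t_0\in s\mathbb Z$ be nearest to $\operatorname{Re}w$, and put $t_j=t_0+js$. Since $s\le1/(ML^4)$, all $t_j$ with $c_j\ne0$ lie in $W$. Define the real polynomial
$$P(\zeta)=\zeta^2\prod_{k\le n}(\zeta-w_k)^2(\zeta-\bar w_k)^2,$$
and let $Q(\zeta)$ be either $1$ or $(\zeta-\operatorname{Re}w)/s$. Put $h_j=c_jP(t_j)Q(t_j)$. Applying Lemma 2.2(1) to the divided difference of $PQ$ gives

$$\psi(\zeta):=\sum_j\frac{h_j}{\zeta-t_j}=P(\zeta)Q(\zeta)\sum_j\frac{c_j}{\zeta-t_j}.\tag{8}$$

Add $h_j$ to $g_{s,t_j}$ for each $j$. Since $\psi(0)=\psi'(0)=0$, we have $\sum h_j/t_j=\sum h_j/t_j^2=0$. Hence $c_H$ and $H(\{a\})$ are unchanged, and $\Phi$ changes by $L^{-5}s^2\psi$. This function has a zero of order at least two at every $w_k$ that is not an atom. So $h$ is a direction in which no answer changes.

Next,
$$|P(t_j)/P(w)|\le C\exp\big(4|t_j-w|U_n(w)\big)\le Ce^{4|j|/L^2}.$$
With Lemma 2.2(2), this gives $\|h\|_2\le CL^{3/2}|P(w)|$. By (8) and Lemma 2.2(3), the unit vector $h/\|h\|_2$ changes $\Phi(w)$ by at least $cL^{-13/2}s|Q(w)|$.

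The two values of $Q(w)$ are $1$ and $i\operatorname{Im}w/s$. So the two changes are perpendicular, with lengths at least $cL^{-13/2}s$ and $cL^{-13/2}\operatorname{Im}w$. The conditional standard deviation in a given direction is at least the projection of either change on that direction. Both claims follow. ∎

#### 2.3.3 Counting the resolved points

Put $U_*=1/(s_0L^3)$. Since $M\le\varepsilon^{-\theta}$,

$$(1-\theta)L/3\le\log(U_*/U_0)\le L.\tag{9}$$

Call $i$ *resolved* if $U_N(\omega_i)\ge U_*$.

**Lemma 2.4 (Few points are resolved).** The expected number of indices that are low and resolved, counted on $\Omega$, is at most $CN\log L/L$.

*Proof.* On $\Omega$, define the potential
$$\Psi_n=\sum_{i\text{ low}}\log\frac{\min(U_n(\omega_i),U_*)}{U_0}.$$
Call $w=w_{n+1}$ a *hit* if $\Omega$ holds and some low $i$ satisfies
$$U_n(\omega_i)<U_*,\qquad|w-\omega_i|\le L^{-10}/U_n(\omega_i).$$
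We first show that a hit has probability $O(1/L)$ given $\mathcal T_n$.

Put $U=U_n(w)$, $\rho=2L^{-10}/U$ and $w^*=w+i\rho$. Let $s$ be the largest power of two with $sU\le L^{-2}/2$. All of these are determined by $\mathcal T_n$.

If there is a hit, the Lipschitz property gives $U\le2U_*$, $|w-\omega_i|\le\rho$ and $U_n(w^*)\le2U$. It follows that $s\ge s_0L/8$ and $\operatorname{Im}w^*\le C_0s_0+2\rho\le s$. So a hit is possible only for transcripts where Lemma 2.3 applies to $w^*$ and $s$.

A hit also gives $|w^*-\omega_i|\le2\rho\le2\operatorname{Im}w^*$. Hence $|\omega_i-t|\le3|w^*-t|$ for all real $t$. Therefore $|\Phi[w^*,\omega_i]|\le4$, and
$$|\Phi(w^*)-x_i|\le8\rho.$$

By Lemma 2.3, $\Phi(w^*)$ has an independent one-dimensional Gaussian summand with standard deviation $\sigma_1=L^{-7}s$. Condition on the other summand, so that $\Phi(w^*)$ ranges over a line. The discs of radius $8\rho$ about the $x_i$ cut this line in intervals of length at most $16\rho$. These intervals are at least $\sigma_1$ apart, because $\rho,\sigma_1\le1/(ML^4)$. Their total probability is at most $C\rho/\sigma_1\le C/L$, as claimed.

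Now consider $\Psi_{n+1}-\Psi_n$. The low point $\omega_i$ nearest to $w$ contributes at most $\log(1+L^{10})$ if there is no hit, and at most $L$ in any case. The $\omega_i$ have real parts $c/M$ apart, so for $r\ge2$ the $r$th nearest is at distance at least $cr/M$. These other points contribute at most $\sum_{r\le M}CM/(rU_0)\le1$.

Thus $\mathbb E[\Psi_N1_\Omega]\le CN\log L$. By (9), each low resolved index contributes at least $cL$ to $\Psi_N$. ∎

**Lemma 2.5 (Unresolved points cannot be guessed).** Let $\hat f_i$ be the output at $x_i$. The probability that $\Omega$ holds, $i$ is low and unresolved, and $|\hat f_i-f(x_i)|\le2\varepsilon$ is $o(1)$, uniformly in $i$, the grid and the algorithm.

*Proof.* On this event, (2) places $\omega_i$ in the set
$$E=\Big\{w:\ \operatorname{Re}w\in W',\ \ \tfrac{s_0}2\le\operatorname{Im}w\le C_0s_0,\ \ U_N(w)\le U_*,\ \ \big|\operatorname{Im}\tfrac{-1}w-\pi\gamma\hat f_i\big|\le2\pi\gamma\varepsilon\Big\},$$
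which is determined by $\mathcal T_N$. Let $\mathcal N$ be a maximal $\varepsilon$-separated subset of $E$.

In this strip, $\operatorname{Im}(-1/w)$ has bounded gradient and vertical derivative at least $c$. So $\mathcal N$ has $O(1)$ points above each real interval of length $\varepsilon$. In particular $|\mathcal N|\le C/\varepsilon$, and a disc of radius $r\ge\varepsilon$ contains at most $Cr/\varepsilon$ of its points.

On our event, some $w\in\mathcal N$ is within $\varepsilon$ of $\omega_i$. Bounding the divided difference as in Lemma 2.4 gives $|\Phi(w)-x_i|\le4\varepsilon$.

Apply Lemma 2.3 with $s=s_0$. For each $w\in\mathcal N$, the conditional standard deviation of $\Phi(w)$ is at least $\sigma_2=L^{-7}s_0/2$ in every direction, and $\varepsilon/\sigma_2\to0$. The conditional density $p$ therefore satisfies $p(\zeta+h)p(\zeta-h)\ge p(\zeta)^2e^{-|h|^2/\sigma_2^2}$. So $p(\zeta)$ is at most a constant times its mean over the disc of radius $\sigma_2/2$ about $\zeta$. This yields

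$$\mathbb P\big(|\Phi(w)-x_i|\le4\varepsilon\mid\mathcal T_N\big)\le C\Big(\frac\varepsilon{\sigma_2}\Big)^2\,\mathbb P\big(|\Phi(w)-x_i|\le\sigma_2\mid\mathcal T_N\big).\tag{10}$$

We claim that on $\Omega$, the inequality $|\Phi(w)-x_i|\le\sigma_2$ forces $|w-\omega_i|\le C\sigma_2$. Let $t\in s_0\mathbb Z$ be nearest to $w$. Then $|w-t|\le Cs_0$. Since $|w-\bar\omega_i|\ge s_0$, we also have $|\omega_i-t|\le C|w-\bar\omega_i|$. Keeping only this atom in (4) gives
$$\operatorname{Re}\Phi[w,\omega_i]\ge c-\sigma_2/s_0\ge c/2,$$
which proves the claim.

So on $\Omega$, at most $C\sigma_2/\varepsilon$ of the events on the right of (10) occur together. Summing over $\mathcal N$ and taking expectations bounds the probability in the lemma by $C\varepsilon/\sigma_2+C\varepsilon^{-1}\mathbb P(\Omega^c)=o(1)$. ∎

*Proof of Theorem 1(a).* By Lemmas 2.1, 2.4 and 2.5, a deterministic algorithm with $N\le ML$ evaluations is accurate on an expected fraction at most
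$$\frac{CN\log L}{ML}+o(1)$$
of the grid. Take $N=\lfloor c'ML/\log L\rfloor$, with $c'$ so small that this is below $1/5$. Averaging gives the same bound for randomized algorithms and random offsets.

Suppose an algorithm as in the theorem used at most $N/6$ evaluations in expectation for every atomic $H$. Stop it after $N$ evaluations, and let it act arbitrarily on answers that no PSD could produce. By Markov's inequality it still succeeds with probability at least $1/2$ for each atomic $H$. Its expected accurate fraction is then at least $\mathbb P(\Omega)/4>1/5$, a contradiction. ∎

### 2.4 A matching algorithm

Put $\alpha=1/100$ and $R=L^{1/6}$, and fix $x\in I$. Call $w$ *$\eta$-good* if $w\in\mathbb C^+$ and $|\Phi(w)-x-i\eta|\le\alpha\eta$. By uniqueness in (1), such a point equals $\omega(\Phi(w))$.

A *Newton step to height $\eta$* replaces $w$ by $w+(x+i\eta-\Phi(w))/\Phi'(w)$. One evaluation at the new point serves both to test it and to prepare the next step.

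**Algorithm 1.**

1. Set $\eta=\eta_0$ and $w=x+i\eta_0$. Here $\eta_0$ is a constant with $\gamma b+\gamma b^2/\eta_0\le\alpha\eta_0$, so $w$ is $\eta_0$-good.
2. Try one Newton step to height $\eta/R$. Accept it if the result is $(\eta/R)$-good.
3. If it is rejected, descend from $w$ to height $\eta/R$ in $\lceil\alpha^{-1}\log R\rceil$ Newton steps, with heights in geometric progression.
4. Replace $\eta$ by $\eta/R$. If $\eta>\varepsilon^4$, return to step 2. Otherwise output $\operatorname{Im}(-1/w)/(\pi\gamma)$.

Let $\Lambda=\log\omega'$. Since $\operatorname{Re}\omega'>0$, we have $|\operatorname{Im}\Lambda|<\pi/2$, and the Schwarz–Pick lemma gives $|\Lambda'(z)|\le1/\operatorname{Im}z$.

**Lemma 2.6 (One Newton step).** Let $\zeta,z\in\mathbb C^+$, and suppose $|\Lambda'|\le B$ on the segment $[\zeta,z]$. Assume $B|z-\zeta|\le1$ and $r:=8B|z-\zeta|^2<\operatorname{Im}z$. Then $\omega(\zeta)+(z-\zeta)\omega'(\zeta)=\omega(\zeta^+)$ for some $\zeta^+$ with $|\zeta^+-z|\le r$.

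*Proof.* On the segment, $|\omega''|\le eB|\omega'(z)|$. By Taylor's formula, the new point is within $(e/2)B|z-\zeta|^2|\omega'(z)|$ of $\omega(z)$. The map $\omega$ is univalent, because $\Phi\circ\omega$ is the identity. By Koebe's one-quarter theorem, the image of the disc of radius $r$ about $z$ contains the disc of radius $r|\omega'(z)|/4$ about $\omega(z)$, and hence contains the new point. ∎

*Proof of Theorem 1(b).* Consider a short step from an $\eta$-good point to a height $\eta'\in[(1-\alpha)\eta,\eta]$. Lemma 2.6 applies with $|z-\zeta|\le2\alpha\eta$ and $B=1/((1-\alpha)\eta)$. It gives $r\le32\alpha^2\eta/(1-\alpha)\le\alpha\eta'$. So short steps always preserve goodness.

At termination, the Hölder bound gives $|w-\omega(x)|\le C\varepsilon^{4/3}$. Since $|\omega(x)|\ge c$ on $I$, the output is accurate. There are $O(L/\log R)$ rounds, and each costs $O(\log R)$ evaluations at most. This gives the bound $CL$.

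It remains to count rejections. By Lemma 2.6, the long step from height $\eta$ is accepted if $|\Lambda'|\le\alpha/(32R\eta)$ throughout the rectangle
$$|\operatorname{Re}\zeta-x|\le\eta,\qquad\eta/R\le\operatorname{Im}\zeta\le2\eta.$$
If the step is rejected, take a point where this fails. Subharmonicity of $|\Lambda'|^2$ on the disc of radius $\eta/(2R)$ about that point gives

$$\iint_{|\operatorname{Re}\zeta-x|\le2\eta,\ \ \eta/(2R)\le\operatorname{Im}\zeta\le3\eta}|\Lambda'|^2\operatorname{Im}\zeta\,dA\ \ge\ c\eta R^{-5}.\tag{11}$$

On the other hand, $\operatorname{Im}\Lambda$ is a bounded harmonic function whose gradient has length $|\Lambda'|$. The Littlewood–Paley identity [8, Ch. VI] therefore bounds
$$\iint_{\mathbb C^+}|\Lambda'|^2\log\Big|\frac{\zeta+i}{\zeta-i}\Big|\,dA$$
by an absolute constant. Hence $\iint|\Lambda'|^2\operatorname{Im}\zeta\,dA\le C$ over any fixed bounded region.

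Divide (11) by $\eta$, integrate over the $x\in I$ at which the step is rejected, and sum over the rounds. Each height occurs in at most three rounds. So the number of rejections has integral at most $CR^5$ over $I$. The mean cost per point is at most
$$C\big(L/\log R+R^5\log R\big)\le CL/\log L.$$
The expected cost on a randomly shifted grid is $M$ times this mean. ∎

## 3 The Fixed-Point Algorithm

In this section $\delta=\varepsilon^2$, $z=x+i\delta$ with $x\in I$, and $\omega=\omega(z)=u+iy$. We write $\beta=1-|\lambda|$, $v_k=-1/w_k$ and $v=v(z)$.

In the coordinate $\zeta=(w-\omega)/(w-\bar\omega)$, the map $T_z$ becomes a self-map $G(\zeta)=\zeta g(\zeta)$ of the unit disc, with $|g|<1$ and $g(0)=\lambda$. The modulus of the $k$th iterate is
$$r_k=\Big|\frac{w_k-\omega}{w_k-\bar\omega}\Big|=\Big|\frac{v_k-v}{v_k-\bar v}\Big|.$$
It is nonincreasing in $k$, and

$$\frac{2r_k}{1+r_k}\operatorname{Im}v\le|v_k-v|\le\frac{2r_k}{1-r_k}\operatorname{Im}v.\tag{12}$$

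### 3.1 General spectra

Parts (a) and (c) of Theorem 2 follow from three lemmas.

**Lemma 3.1 (Iterations at one point).** $N_{\rm fp}(x,\varepsilon)\le CL/\beta$.

*Proof.* The Schwarz–Pick lemma for $g$ gives $r_{k+1}\le r_k(r_k+|\lambda|)/(1+|\lambda|r_k)$. Rearranging,

$$\frac{r_{k+1}}{1-r_{k+1}}\le\frac{r_k+|\lambda|}{1+r_k}\cdot\frac{r_k}{1-r_k}\le\Big(1-\frac\beta2\Big)\frac{r_k}{1-r_k}.\tag{13}$$

Initially $1-r_0^2=4\delta y/|z-\bar\omega|^2\ge c\delta^2$. Also $\operatorname{Im}v\le1/\delta$. Now apply (12). ∎

**Lemma 3.2 (Variance forces contraction).** We have $1-|\lambda|^2\ge c\operatorname{Var}(H)|1-\lambda|^2$. Consequently $\beta\ge c\operatorname{Var}(H)\operatorname{Re}(1-\lambda)$.

*Proof.* By (5), the measure $(d\nu+\pi^{-1}\delta\,dt)/|\omega-t|^2$ on $\mathbb R$ has total mass one. Let $t$ have this law. Put $X=1/(\omega-t)$ and $m=\mathbb EX$.

The variable $1-2iyX=(\bar\omega-t)/(\omega-t)$ has modulus one. Its mean is $\lambda$, because $\int dt/(\omega-t)^2=0$. Hence $|1-\lambda|=2y|m|$, and
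$$1-|\lambda|^2=4y^2\,\mathbb E|X-m|^2\ge4y^2|m|^2\int\frac{|t-\omega+1/m|^2}{|\omega-t|^4}\,d\nu\ge c|1-\lambda|^2\operatorname{Var}(H).$$
The last step uses $|\omega-t|\le C$ and $\nu\ge\gamma a^2H$. The second claim follows from $2\operatorname{Re}(1-\lambda)=|1-\lambda|^2+1-|\lambda|^2$. ∎

**Lemma 3.3 (An energy bound).** For every $H$ on $[a,b]$,
$$\int_I\frac{dx}{\operatorname{Re}(1-\lambda)}\le CL.$$

*Proof.* By (5), the curve $x\mapsto\omega(x+i\delta)$ is the graph of a smooth function $y(u)>\delta$ on $\mathbb R$. Since $1-\lambda=1/\omega'$,
$$\frac{dx}{\operatorname{Re}(1-\lambda)}=\frac{|\omega'|^2}{\operatorname{Re}\omega'}\,dx=\big(1+y'(u)^2\big)\,du.$$
For $x\in I$, $u$ stays in a bounded interval. So it is enough to bound $\int y'^2\,du$.

On the convex set $\{q>u^2\}$, the function
$$\Gamma(u,q)=\int\frac{d\nu(t)}{q-2tu+t^2}+\frac\delta{\sqrt{q-u^2}}$$
is convex, and strictly decreasing in $q$. By (5), $\{\Gamma\le1\}$ is the epigraph of $u^2+y(u)^2$. This function is therefore convex, that is, $(yy')'\ge-1$.

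As $|u|\to\infty$, $y\to\delta$ and $y'\to0$. Integration by parts gives
$$\int_{\mathbb R}y'^2\,du=-\int_{\mathbb R}(yy')'\log\frac y\delta\,du\le\int_{\mathbb R}\log\frac y\delta\,du.$$
The last integrand is at most $CL$ everywhere. By (5) it is at most $Cu^{-2}$ for $|u|\ge C$. ∎

*Proof of Theorem 2(a).* For FPA, combine the three lemmas. The damped map is also a self-map of $\mathbb C^+$ fixing $\omega$, so Lemma 3.1 applies with multiplier $(1+\lambda)/2$. Since $|\lambda|\le1$,
$$1-\Big|\frac{1+\lambda}2\Big|^2\ge\frac12\operatorname{Re}(1-\lambda).$$
Now apply Lemma 3.3. ∎

*Proof of Theorem 2(c).* Here $\beta=\delta/y$ exactly, and $T_z$ is a Möbius map. Its second fixed point is $\tilde\omega=1+\gamma/(\omega-1)$, and
$$\frac{w_k-\omega}{w_k-\tilde\omega}=\lambda^k\,\frac{z-\omega}{z-\tilde\omega}.$$

Fix $x$ in the interior of the support. As $\varepsilon\to0$, $\omega$ and $\tilde\omega$ tend to nonreal conjugate points, so the last fraction tends to one in modulus. Accuracy $\varepsilon$ is thus reached when $|\lambda|^k$ has order $\varepsilon$. Hence
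$$\varepsilon^2N_{\rm fp}/L\to\operatorname{Im}\omega(x)=\sqrt{\gamma-(x-1-\gamma)^2/4}.$$

Lemma 3.1 gives $\varepsilon^2N_{\rm fp}/L\le Cy$ everywhere. This is bounded, and tends to zero off the support. By dominated convergence, the limit of the integral is $\int\operatorname{Im}\omega(x)\,dx=\pi\gamma$. ∎

### 3.2 Atomic spectra

We now assume the hypotheses of Theorem 2(b). Constants may depend on $H$.

#### 3.2.1 Reduction to the edges

By (5), $\omega$ stays away from the atoms, so $\lambda$ is continuous up to the real axis. By Lemma 3.2, $\beta$ is bounded below except near real points $e$ with $\lambda(e)=1$. Every edge is such a point, as one sees by letting $y\to0$ in $\int d\nu/|\omega-t|^2=1$.

At such a point, (4) shows that $w_e=\omega(e)$ is real. It is one of the finitely many critical points of $\Phi$. It is nonzero, because $\Phi'(0)=1-\gamma$. With $\xi=\omega-w_e$,

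$$z-e=-\mu_3\xi^2-\mu_4\xi^3+O(|\xi|^4),\qquad1-\lambda=-2\mu_3\xi+O(|\xi|^2).\tag{14}$$

Since $\mu_2=1$ and $H$ has at least two atoms, $V:=\mu_4-\mu_3^2$ is positive.

Suppose $\mu_3=0$. Expanding the inequality $\int d\nu/|\omega-t|^2\le1$ gives $3(\operatorname{Re}\xi)^2-y^2\le O(|\xi|^3)$. So $y\asymp|z-e|^{1/3}$, and $e$ is interior to the support. By (6), $\beta\ge c|x-e|^{2/3}$. A neighborhood of $e$ then contributes $O(L)$ to $\int N_{\rm fp}\,dx$.

Suppose $\mu_3\ne0$. Then $e$ is an edge. Put $d=(x-e)/\mu_3$, so that the support lies on the side $d>0$. Near $e$, (6), (14) and Lemma 3.2 give
$$\beta\ge c\begin{cases}|d|^{1/2},&d\le-\delta^{2/3},\\ \delta^{2/3},&|d|\le\delta^{2/3},\\ d,&d\ge\delta^{2/3}.\end{cases}$$
By Lemma 3.1, up to an error $O(L\log L)$ we may restrict the integral to the ranges

$$L\varepsilon^{4/3}\le d\le1/L.\tag{15}$$

Uniformly in (15), we have $\xi\sim i\sqrt d$, $\delta=o(y^3)$ and $\log(y/\varepsilon)\asymp L$. Moreover,

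$$|\arg\lambda|\asymp y,\qquad\operatorname{Im}v\asymp y,\qquad\beta\sim2Vy^2.\tag{16}$$

To check the last relation, write $\lambda=\int e^{2i\vartheta(t)}\,d\nu/|\omega-t|^2$, where $\vartheta(t)\sim y/(t-w_e)$. The measure in this integral has mass $1-\delta/y$. Expanding $|\lambda|^2$ as a double integral of $\cos(2\vartheta(t)-2\vartheta(t'))$ gives $|\lambda|^2=(1-\delta/y)^2-(4V+o(1))y^2$.

#### 3.2.2 The approach to the fixed point

Fix a small $\sigma\in(0,1/12)$. The Schwarz–Pick lemma gives

$$|g(\zeta)-\lambda|\le\frac{2\beta|\zeta|}{1-|\zeta|}.\tag{17}$$

So once $r_k\le\sigma$, each step lowers $\log r_k$ by $\beta(1+O(\sigma))$. The next two lemmas show that this final phase determines the cost.

**Lemma 3.4 (The first phase is short).** Uniformly in (15), $r_k\le\sigma$ after $o(L)/\beta$ steps.

*Proof.* Fix $r\in(1/2,1)$. Let $\varphi=\arg\lambda$ and $m=\lfloor2\pi/|\varphi|\rfloor$. By (16), $m\beta\to0$. By (17), for $|\zeta|=r$ and $j\le m$, the iterates satisfy $G^j(\zeta)=e^{ij\varphi}\zeta+o(1)$.

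On the disc $|\zeta|<(1+r)/2$, the function $-\beta^{-1}\log|g|$ is harmonic and uniformly bounded, again by (17). Its value at the origin is $1+o(1)$. Its average over the $m$ iterates is thus a Riemann sum for its mean on a circle, up to $o(1)$. By the mean value property,
$$|G^m(\zeta)|=r\exp\big(-(1+o(1))m\beta\big).$$

So $G^m$ lowers the hyperbolic distance from $\zeta$ to the origin by at least $cm\beta/(1-r)$. The same holds at every point with modulus larger than $r$. Indeed, one compares it with the point of modulus $r$ on the same radius, and uses that $G^m$ does not increase hyperbolic distances.

The initial distance is $O(L)$. Hence $r_k\le r$ after at most $m+C(1-r)L/\beta$ steps. By (13), a further $O_{r,\sigma}(1/\beta)$ steps give $r_k\le\sigma$. Now let $r\to1$. ∎

The map $T_z$ is not injective, so an orbit can land very near $\omega$ by accident. Say that $x$ *jumps* if $r_n>1/2$ and $r_{n+1}<\sigma$ for some $n$.

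**Lemma 3.5 (Jumps are rare).** There are $c,C>0$, independent of $\sigma$, such that the following holds for small $\varepsilon$. If $x$ lies in (15) and jumps, then $x+s\delta$ does not jump for real $s$ with $C\sigma\le|s|\le c$.

*Proof.* Write $e_w(t)=1/(w-t)$, with norms and inner products in $L^2(\nu)$. Define
$$h(w)=\frac{\operatorname{Im}w}{1+|w|^2},\qquad\chi(w)=\frac{|w-\bar\omega|^2}{1+|w|^2},\qquad\Delta(w)=\frac{|w-\omega|^2}{y\operatorname{Im}w}.$$
Then $h=\chi/(y(4+\Delta))$. A subscript $k$ denotes the value at $w_k$. From $\operatorname{Im}T_z(w)=\delta+\|e_w\|^2\operatorname{Im}w$ and $|T_z(w)|\le C(1+\|e_w\|)$ we obtain

$$h_k\ge c\delta,\qquad h_{k+1}\ge ch_k.\tag{18}$$

*Step 1: the orbit stays close to the real axis.* We have $T_z(w)-\omega=(w-\omega)\langle e_w,e_{\bar\omega}\rangle$ and $\|e_{\bar\omega}\|\le1$. Therefore
$$\frac{\Delta(T_zw)}{\Delta(w)}\le\frac{|\langle e_w,e_{\bar\omega}\rangle|^2}{\|e_w\|^2\|e_{\bar\omega}\|^2}\le1-c\chi(w).$$
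For the second inequality, use Lagrange's identity. Keep only the term given by the atom $t$ nearest to $w$ and one other atom $t'$. This term is at least $c|w-\bar\omega|^2/(|w-t|^2|w-t'|^2)$, while $\|e_w\|^2\le C/|w-t|^2$.

It follows that $h_k\le Cy^{-1}(1/\Delta_{k+1}-1/\Delta_k)$ for $k<n$. Summing, and using $\chi_n\le C$, gives $\sum_{k\le n}h_k\le C/(y\Delta_n)$.

At the jump, $|w_n-\omega|\ge2y/3$ and $|w_{n+1}-\omega|\le4\sigma y<y/3$. On a fixed disc about $w_e$ we have $|T_z'-1|\le1/2$. So $w_n$ lies outside that disc, and $\chi_n\ge c$. By (18), $h_n\le Ch_{n+1}\le Cy$. Hence $\Delta_n\ge c/y^2$, and

$$\sum_{k\le n+1}h_k\le Cy.\tag{19}$$

*Step 2: the orbit is sensitive to $z$.* Write $w_k=\tan\psi_k$, with $\psi_k\in\mathbb C/\pi\mathbb Z$. By (19), $\ell_k:=\operatorname{Im}\psi_k\asymp h_k$ for $k\le n+1$.

The iteration becomes $\psi_{k+1}=\Theta(z,\psi_k)$. Since $T_z$ is rational and preserves $\mathbb R\cup\{\infty\}$ for real $z$, the map $\Theta$ is holomorphic near $\{e\}\times(\mathbb R/\pi\mathbb Z)$. At real points it is real, and both partial derivatives are nonnegative. Let $A_k=\partial_\psi\Theta$ and $B_k=\partial_z\Theta$ at $(x,\operatorname{Re}\psi_k)$.

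Put $q_k=\delta\,d\psi_k/dz$. Taylor expansion and $\delta\le C\ell_k$ give
$$\ell_{k+1}=A_k\ell_k+B_k\delta+O(\ell_k^2),\qquad q_{k+1}=(A_k+O(\ell_k))q_k+B_k\delta+O(\ell_k^2).$$
Let $E_k=|q_k/\ell_k-1|$. Subtracting, and using $A_k,B_k\ge0$ and (18), we get
$$E_{k+1}\le E_k+C\ell_k(1+E_k).$$
Since $E_0=O(\delta)$, (19) yields $E_{n+1}=O(y)$. As $w_{n+1}$ is within $y/3$ of $\omega$, we conclude that $\delta|dw_{n+1}/dz|\ge cy$.

*Step 3: nearby points do not jump.* The function
$$J(s)=\frac{w_{n+1}(z+s\delta)-\omega(z)}{w_{n+1}(z+s\delta)-\overline{\omega(z)}}$$
maps the unit disc holomorphically into itself. It satisfies $|J(0)|<\sigma$, and $|J'(0)|\ge c$ by Step 2. By Cauchy's estimates, $2\sigma\le|J(s)|\le1/3$ when $C\sigma\le|s|\le c$.

For real $s$ in this range, $|\omega(z+s\delta)-\omega(z)|\le C\delta/y=o(y)$. So at $x+s\delta$ we have $r_{n+1}=|J(s)|+o(1)\in[\sigma,1/2]$. Since $r_k$ is monotone, there is no jump. ∎

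*Proof of Theorem 2(b).* By (12) and (16), $|v_k-v|\asymp yr_k$ once $r_k\le1/2$. Lemma 3.4 and (17) then give, throughout (15),
$$N_{\rm fp}\le(1+C\sigma+o(1))\,\frac{\log(y/\varepsilon)}\beta.$$

If $x$ does not jump, then some $r_k$ lies in $[\sigma,1/2]$, because $r_0\to1$. By (17), some $r_k$ then lies in $[\sigma/2,\sigma]$. So the reverse inequality holds with the factor $1-C\sigma-o(1)$.

By Lemma 3.5, jumps occupy a proportion $O(\sigma)$ of every interval of length $c\delta$. On such an interval $\beta^{-1}\log(y/\varepsilon)$ is constant up to a factor $1+o(1)$. Letting $\varepsilon\to0$ and then $\sigma\to0$, the contribution of the edge $e$ is asymptotic to
$$\frac{|\mu_3|}{2V}\int_{L\varepsilon^{4/3}}^{1/L}\log\frac{\sqrt r}\varepsilon\,\frac{dr}r\ \sim\ \frac49\,\frac{|\mu_3|}V\,L^2.$$
Summing over the edges gives (3). ∎

## 4 Related Work

### 4.1 The fixed-point algorithm

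Convergence of FPA at a fixed $z\in\mathbb C^+$ follows from the Denjoy–Wolff approach of Belinschi and Bercovici [9]. For more general covariance models it is proved in [10]. The exceptional role of Möbius maps is classical in that theory, and damping is used by Helton, Rashidi Far and Speicher [11].

Chouard [12] uses contraction in an adapted metric to obtain bounds with polynomial dependence on $1/\operatorname{Im}z$. The loss of contraction at spectral edges is noted for a related model in [13]. We know of no earlier polylogarithmic bound on the average cost of FPA, and no earlier asymptotic formula for it. The curve in Lemma 3.3 is the one introduced by Biane [4] for semicircular convolution.

### 4.2 Newton and continuation methods

The closest precedent for Algorithm 1 is the method of Chhaibi, Daouda and Kahn [14]. It chains Newton basins from high in the upper half-plane, and their theorem guarantees convergence to the correct branch. Continuation in the imaginary part also appears in [15]. Leeb [16] applies Newton's method to the top edge and to real arguments beyond it. Cortinovis and Ying [17] give fast quadrature methods under regularity assumptions.

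Our addition is the average bound $L/\log L$, uniform over all $H$ on $[a,b]$. Counting non-affine scales with a square function is a standard device of quantitative differentiation [18].

### 4.3 Lower bounds

Passing to a random input is Yao's principle [6]. Gaussian conditioning under adaptive linear measurements is standard in information-based complexity [7], and Lemma 2.3 is a form of local nondeterminism in the sense of Berman [19]. The ingredients specific to our problem are the spectrum (7), the stencil that hides a perturbation from all evaluations at a polylogarithmic loss, and the potential in Lemma 2.4. We know of no published lower bound for the grid problem in Theorem 1.
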